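\documentclass{article}
\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\Eset}{\mathcal{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}

\title{Finite-state $\eps$-machines are exactly the\\ minimum-complexity extensions of finite block laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

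\begin{document}
\maketitle

\begin{abstract}
A block law of a stationary finite-alphabet process usually has many stationary extensions. We study those of least statistical complexity, that is, of least causal-state entropy. We first prove that every such extension has finitely many causal states. We then prove that every stationary process with finitely many causal states is the unique minimum-complexity extension of each of its sufficiently long block laws. Minimum complexity therefore selects exactly the finite-state processes, as maximum entropy rate selects exactly the Markov chains of finite order. The horizon is polynomial. Suppose that, for an integer $K\ge1000$, every edge of the $\eps$-machine has stationary probability at least $1/K$, and distinct states give laws of the next $K$ symbols at total variation distance at least $1/K$. Then length $K^{20}$ suffices, with a linear stability bound. No synchronizing word is needed, and the competing processes may have infinitely many causal states. A two-state Markov chain shows that length $\sqrt K/2$ can be insufficient. For ergodic processes, the characterization remains valid when only ergodic extensions compete.
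\end{abstract}

\section{Introduction}\label{sec:introduction}

A finite block law does not determine a non-Markov stationary process, because a Markov chain of finite order has the same block law. Identification from a finite summary thus needs either a prior restriction on the process or a rule for choosing among the extensions. Computational mechanics suggests a rule: choose the extension that stores the least information about its past. We ask which processes this rule produces, and whether it recovers a finite-state $\eps$-machine exactly at a finite horizon.

\paragraph{Finite identification horizons.}
Paz's theorem states that hidden Markov presentations with $r$ and $s$ states generate the same process once they agree on words of length at most $r+s-1$ \cite{Paz}. Wieczy\'nski \cite{W1} obtains the horizon $a+b+d+1$ for two finite-state $\eps$-machines that have synchronizing words. Here $a$ and $b$ bound the lengths of words needed to synchronize to each state, and $d$ bounds the lengths needed to separate states. That paper is our starting point. It raises the problems of machines without synchronizing words, of stability, and of infinite predictive state spaces. A sequel \cite{W2} treats the first two. It proves graph recovery and Lipschitz stability on classes with a bounded number of states and prescribed lower bounds on probabilities and predictive separation. In these results both the true machine and its competitor are finite, and the horizon depends on bounds for both.

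\paragraph{Statistical complexity.}
The entropy of the predictive states was introduced as a measure of complexity by Grassberger \cite{G86} and by Crutchfield and Young \cite{CY}. For a fixed process, causal states have the least entropy among equally predictive statistics \cite{SC}. L\"ohr proved that statistical complexity is lower semicontinuous and that the $\eps$-machine is minimal among unifilar presentations \cite{L09,L12}. Still, Crutchfield, and Ellison recover the causal states of a given process as a limit of information bottleneck solutions \cite{SCE}. These minimality results compare representations of one process. In our problem the process itself varies, and only finitely many word probabilities are fixed.

\paragraph{Selection principles.}
The classical extension of a block law is its Markov extension \cite{Pivato}, which uniquely maximizes the entropy rate. Maximum entropy therefore never returns a process of infinite Markov order, even one with two causal states such as the Even Process. Grassberger \cite{G17} proposed minimizing forecasting complexity as an alternative basis for inference. The principle studied here is a formalization of that proposal. We know of no earlier theorem that describes its solutions. A related finiteness question has been studied for entropy-constrained quantizers, where the answer depends on the tail of the source \cite{GLCB}.

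\paragraph{Current contribution and relation to prior work.}
We prove that a stationary finite-alphabet process minimizes statistical complexity among the extensions of one of its block laws if and only if it has finitely many causal states. It is then the only minimizer at every sufficiently large horizon (Theorem~\ref{thm:main}). If complexity were measured by the number of states, this would follow at once from the Markov extension and Paz's theorem. A bound on state entropy, however, does not bound the number of states, the Hankel rank, or the structural radii of a competitor. The earlier horizons therefore do not apply.

Both directions use the fact that a small set of additional states of mass $m$ costs about $m\log(1/m)$ in entropy. In an infinite machine we find a perturbation of size $t$ that lowers the entropy by order $t$ and changes the block law by order $t^2$. Restoring the block law costs only order $t^2\log(1/t)$. Near a finite machine, we show that additional states of mass $m$ can save only order $m$ on the original states, which is less than they cost.

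The second argument gives a polynomial horizon and a linear stability inequality whose constants depend only on the true machine (Theorem~\ref{thm:stability}). The distance between machines, and the plan of matching graphs before comparing probabilities, follow \cite{W2}. The new point is that an entropy comparison replaces all regularity assumptions on the competitor. Polynomial dependence on the predictive separation cannot be avoided (Proposition~\ref{prop:lower}), although our exponents do not match. We do not give an efficient algorithm for the minimization.

Sections~\ref{sec:setting} and~\ref{sec:extensions} set up generators and minimal extensions. Sections~\ref{sec:finite} and~\ref{sec:horizon} prove the two directions. Section~\ref{sec:ergodic} treats ergodic competitors.

\section{Countable generator setting}\label{sec:setting}

Fix a finite alphabet $\X$ with $q$ symbols. All processes are stationary and indexed by $\mathbb Z$. We write $X_i^j=(X_i,\ldots,X_j)$, and $P_N$ for the law of $X_1^N$ under $P$. Logarithms are natural, $H$ is Shannon entropy, and $h$ is the binary entropy function. The symbol $\|\cdot\|$ denotes the $\ell^1$ norm. For two laws of the future, $\|p-p'\|_{[j]}$ is the $\ell^1$ distance between their marginals on $\X^j$. It is nondecreasing in $j$.

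\begin{definition}[Generator]\label{def:generator}
A \emph{generator} $G=(\Sset,\pi,\delta,e)$ consists of a finite or countable set $\Sset$, a probability mass function $e_\sigma$ on $\X$ for each $\sigma\in\Sset$, a successor $\delta(\sigma,x)\in\Sset$ for each pair with $e_\sigma(x)>0$, and a strictly positive stationary distribution $\pi$ of the resulting state chain. Pairs with $e_\sigma(x)>0$ are \emph{admissible}, and the corresponding triples $(\sigma,x,\delta(\sigma,x))$ are the \emph{edges}.
\end{definition}

The symbol $X_{t+1}$ labels the edge from $S_t$ to $S_{t+1}$, and $\delta$ extends to admissible words. The \emph{morph} $p_\sigma$ is the law of $X_1^\infty$ given $S_0=\sigma$. Generators are unifilar by definition, but we require neither connectivity nor distinct morphs. Since $\pi$ is positive, every state is recurrent. Thus every state lies on a simple directed cycle, and the graph is a disjoint union of strongly connected components. A strongly connected generator produces an ergodic process.

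It is convenient to describe a generator by its edge probabilities. A \emph{flow} is a summable nonnegative function $f(\sigma,x,\tau)$ with two properties. For each $(\sigma,x)$ it is positive for at most one $\tau$. At each state $\sigma$, its total inflow and total outflow have a common value $\pi_\sigma$. States of mass zero are discarded. Generators correspond to flows of total mass one through
\begin{align*}
 f(\sigma,x,\delta(\sigma,x))=\pi_\sigma e_\sigma(x).
\end{align*}
The same formula defines emissions and morphs for a flow of any mass. Put
\begin{align*}
 B_N(f)(w)=\sum_\sigma\pi_\sigma p_\sigma(w),\qquad w\in\X^N.
\end{align*}
The map $B_N$ preserves total mass, is positively homogeneous, and is additive over flows on disjoint state sets. Define
\begin{align*}
 \dist(G,G')=\inf\|f-f'\|\le2,
\end{align*}
where the infimum is over injective labelings of the two state sets by positive integers. For finite $\eps$-machines this is twice the metric of \cite{W2}.

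\begin{lemma}[Continuity of block laws]\label{lem:lipschitz}
For any two flows, $\|B_N(f)-B_N(f')\|\le2N\|f-f'\|$.
\end{lemma}

\begin{proof}
Write $f_\sigma=f(\sigma,\cdot,\cdot)=\pi_\sigma k_\sigma$, where $k_\sigma$ is a probability mass function, chosen arbitrarily if $\pi_\sigma=0$. Use the same notation for $f'$. Then
\begin{align*}
 \pi_\sigma\|k_\sigma-k'_\sigma\|\le\|f_\sigma-f'_\sigma\|+|\pi_\sigma-\pi'_\sigma|\le2\|f_\sigma-f'_\sigma\|.
\end{align*}
The weight of a path of $N$ edges is a product of one factor $f$ and $N-1$ factors $k$. Replace them by primed factors from right to left. By conservation of $f$, the state preceding a replaced factor $k$ has weights $\pi$. Each replacement therefore changes the path measure by at most $2\|f-f'\|$. Passing from paths to their labels does not increase the norm.
\end{proof}

\begin{definition}[Statistical complexity]
The \emph{causal state} of a process $P$ at time $t$ is the random measure $Z_t=P(X_{t+1}^\infty\in\cdot\mid X_{-\infty}^t)$. The \emph{statistical complexity} is $C_\mu(P)=H(Z_0)$, with value $\infty$ if the law of $Z_0$ is not purely atomic. The process is \emph{finite-state} if this law has finite support.
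\end{definition}

The ergodic finite-state processes are those considered in \cite{W1}, by the equivalence theorem of \cite{TCeq}. The next lemma is known \cite{L09,L12}. We include a proof for completeness.

\begin{lemma}[Canonical generator]\label{lem:canonical}
If $C_\mu(P)<\infty$, the causal states form a generator $G_P$ of $P$ with pairwise distinct morphs and state entropy $C_\mu(P)$. It is strongly connected if $P$ is ergodic. Every generator of a process $P$ satisfies $H(\pi)\ge C_\mu(P)$.
\end{lemma}

\begin{proof}
Take the atoms of the law of $Z_0$ as states, with their masses as $\pi$. For an atom $\sigma$, let $e_\sigma$ be its first marginal, and obtain $\delta(\sigma,x)$ by conditioning $\sigma$ on the first symbol $x$ and shifting. Bayes' rule gives $Z_1=\delta(Z_0,X_1)$ almost surely. Hence successors are atoms and $\pi$ is stationary. The morph of $\sigma$ is $\sigma$ itself, so the morphs are distinct and their average is the law of $X_1^\infty$. The event that $Z_0$ lies in a given component is shift-invariant modulo null sets, which proves the claim about connectivity.

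Now take any generator of $P$ with $H(\pi)<\infty$. Unifilarity gives
\begin{align*}
 H(S_k\mid X_{-\infty}^k)\le H(S_0\mid X_{-\infty}^k)\le H(S_0\mid X_{-\infty}^0).
\end{align*}
The outer terms are finite and equal by stationarity. Thus $S_0$ and $X_1^k$ are conditionally independent given $X_{-\infty}^0$, for every $k$. By the Markov property, $Z_0=p_{S_0}$ almost surely. Hence $H(Z_0)\le H(\pi)$.
\end{proof}

We call $G_P$ the \emph{$\eps$-machine} of $P$, also when it has several components.

\section{Block laws and minimal extensions}\label{sec:extensions}

For $N\ge1$, a \emph{stationary block law} is a probability mass function $b$ on $\X^N$ whose marginals on the first and last $N-1$ coordinates agree. Let $\Gamma(b)$ be the graph with one edge for each word $w$ with $b(w)>0$. This edge leads from the prefix of length $N-1$ to the suffix of that length, and its label is the last symbol of $w$. Then $b$ is a flow on $\Gamma(b)$, and $B_N(b)=b$. The resulting process is the \emph{Markov extension} of $b$. Its generator has at most $q^{N-1}$ states.

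\begin{definition}[Minimal extension]
For a stationary block law $b$ on $\X^N$, put
\begin{align*}
 V(b)=\inf\{C_\mu(Q):Q\text{ stationary},\ Q_N=b\}.
\end{align*}
A process attaining the infimum is a \emph{minimal extension} of $b$.
\end{definition}

The Markov extension shows that $V(b)\le(N-1)\log q$. The next statement also follows from L\"ohr's semicontinuity theorem \cite{L09}.

\begin{proposition}[Existence and convergence]\label{prop:existence}
Every stationary block law has a minimal extension. For every process $P$, the sequence $V(P_N)$ is nondecreasing and converges to $C_\mu(P)$.
\end{proposition}

\begin{proof}
Consider a sequence of generators with state entropies at most $C$. Number the states of each in order of decreasing mass. State $i$ has mass at most $1/i$, so the states beyond $k\ge2$ have total mass at most $C/\log k$. The flows are therefore tight, and a subsequence converges in $\ell^1$ to a flow of mass one. All block laws converge by Lemma~\ref{lem:lipschitz}. By Fatou's lemma, the state entropy of the limit is at most the lower limit of the entropies along the subsequence.

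Applied to a minimizing sequence, this and Lemma~\ref{lem:canonical} prove existence. The sequence $V(P_N)$ is nondecreasing and at most $C_\mu(P)$ by definition. If its limit is finite, apply the same argument to minimal extensions of $P_1,P_2,\ldots$. This gives a generator of $P$ whose entropy is at most that limit.
\end{proof}

\begin{lemma}[Repair of a block law]\label{lem:repair}
Let $b,b'$ be stationary block laws on $\X^N$, and suppose that $(1-s)b'\le b$ coordinatewise, where $0<s<1$. Then
\begin{align*}
 V(b)\le V(b')+h(s)+sN\log q.
\end{align*}
\end{lemma}

\begin{proof}
The vector $b''=(b-(1-s)b')/s$ is a stationary block law. Take the disjoint union of the $\eps$-machine of a minimal extension of $b'$, with weight $1-s$, and the Markov generator of $b''$, with weight $s$. Its block law is $b$, and its state entropy is at most $h(s)+(1-s)V(b')+sN\log q$. Apply Lemma~\ref{lem:canonical}.
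\end{proof}

\section{Finiteness of minimal extensions}\label{sec:finite}

A \emph{circulation} on a generator is a finitely supported real function $g$ on its edges whose inflow and outflow at each state $\sigma$ have a common value $g_\sigma$. For small $|t|$, the function $f+tg$ is a flow with the same edges as $f$. Its state masses are $\pi^t_\sigma=\pi_\sigma+tg_\sigma$.

\begin{lemma}[Descent in an infinite generator]\label{lem:descent}
Let $G$ have infinitely many states and $H(\pi)<\infty$, and let $N\ge1$. There is a circulation $g$ with $\sum_\sigma g_\sigma=0$ such that, as $t\to0$,
\begin{align*}
 B_N(f+tg)=B_N(f)+O(t^2),\qquad H(\pi^t)=H(\pi)-t+O(t^2).
\end{align*}
\end{lemma}

\begin{proof}
Restrict first to circulations supported on a fixed finite set of edges. They change only finitely many of the positive numbers $\pi_\sigma$ and $e_\sigma(x)$, and they change them smoothly. Each coordinate of $B_N$ is a polynomial in these numbers. Its coefficients are nonnegative series, which converge because $B_N(f)$ is finite. Hence
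\begin{align*}
 Ag=\frac{d}{dt}B_N(f+tg)\Big|_{t=0}
\end{align*}
defines a linear map from the space of all circulations to $\mathbb R^{\X^N}$, and the remainder for each fixed $g$ is $O(t^2)$. Lemma~\ref{lem:lipschitz} gives $\|Ag\|\le2N\|g\|$. Since $B_N$ preserves mass, the coordinates of $Ag$ sum to $\sum_\sigma g_\sigma$.

Consider the linear functional
\begin{align*}
 \psi(g)=\sum_\sigma g_\sigma\log(1/\pi_\sigma).
\end{align*}
Suppose that $\psi$ vanishes on the kernel of $A$. It then factors through the finite-dimensional range of $A$. Hence there is $\Lambda<\infty$ with $|\psi(g)|\le\Lambda\|g\|$ for every circulation. Apply this to the indicator of a simple cycle with states $\sigma_1,\ldots,\sigma_k$. Their masses sum to at most one, so the inequality of arithmetic and geometric means gives
\begin{align*}
 k\log k\le\sum_{i=1}^k\log(1/\pi_{\sigma_i})\le\Lambda k.
\end{align*}
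Thus $k\le\exp\Lambda$, and every state of the cycle has mass at least $\exp(-\Lambda\exp\Lambda)$. Every state lies on a simple cycle, so $G$ is finite. This is a contradiction.

There is therefore a circulation with $Ag=0$ and $\psi(g)=-1$. It satisfies $\sum_\sigma g_\sigma=0$. Only finitely many terms of $H(\pi^t)$ depend on $t$, and the derivative at zero is $\psi(g)-\sum_\sigma g_\sigma=-1$.
\end{proof}

The lemma does not give a curve along which the block law is constant, since $A$ may be degenerate. Lemma~\ref{lem:repair} makes such a curve unnecessary.

\begin{theorem}[Minimal extensions are finite-state]\label{thm:finite}
Every minimal extension of a stationary block law has finitely many causal states.
\end{theorem}

\begin{proof}
Let $P$ be a minimal extension of a law $b$ on $\X^N$. Then $C_\mu(P)<\infty$. Suppose that $G_P$ is infinite. Take $g$ from Lemma~\ref{lem:descent} and put $b_t=B_N(f+tg)$. For small $t>0$, the laws $b_t$ and $b$ have the same finite support and differ by $O(t^2)$. Hence there is $c>0$ such that, for all small $t>0$,
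\begin{equation}\label{eq:domination}
 (1-ct^2)\,b_t<b\quad\text{on their common support}.
\end{equation}
Lemmas~\ref{lem:canonical} and~\ref{lem:repair} give
\begin{align*}
 V(b)\le H(\pi^t)+h(ct^2)+ct^2N\log q=V(b)-t+O\bigl(t^2\log(1/t)\bigr),
\end{align*}
which is false for small $t$.
\end{proof}

\section{A minimum-complexity horizon}\label{sec:horizon}

We collect the relevant parameters of a finite machine in one number. The lower bound $1000$ only absorbs numerical constants.

\begin{definition}[Regularity]\label{def:regular}
Let $K\ge1000$ be an integer. A generator is \emph{$K$-regular} if every edge has flow at least $1/K$ and $\|p_\sigma-p_\tau\|_{[K]}\ge2/K$ for all states $\sigma\ne\tau$.
\end{definition}

A $K$-regular generator has at most $K$ states. Its state masses and positive emission probabilities are at least $1/K$. Every finite $\eps$-machine is $K$-regular for some $K$. Indeed, let $\beta$ be its least edge flow, and suppose that distinct morphs are at total variation distance at least $\gamma>0$ on $\X^d$. Then any integer $K\ge\max\{1000,d,1/\beta,1/\gamma\}$ will do.

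We need an explicit form of the exponential synchronization of Travers and Crutchfield \cite{TCsync}. A bound of this kind, uniform over regular classes, is also proved in \cite{W2}.

\begin{lemma}[State decoding]\label{lem:decoder}
Let $G$ be $K$-regular, and put $L=K^4$ and $\xi=K^{-20}$. There is a map $\hat\sigma:\X^L\to\Sset$ such that $\hat\sigma(X_1^L)\ne S_L$ with probability at most $\xi$.
\end{lemma}

\begin{proof}
Assume that there are at least two states. Let
\begin{align*}
 a_j=\max_{\sigma\ne\tau}\sum_w\sqrt{p_\sigma(w)p_\tau(w)},
\end{align*}
where the sum is over words $w\in\X^j$ admissible from both states with $\delta(\sigma,w)\ne\delta(\tau,w)$. Paths with the same label never separate after meeting, so $a_{i+j}\le a_ia_j$. Two laws at total variation distance $\gamma$ satisfy $\sum_w\sqrt{p(w)p'(w)}\le\sqrt{1-\gamma^2}$. Hence $a_K\le\exp(-1/(2K^2))$ and $a_L\le\exp(-K/2)$.

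For a word $w$ of positive probability, choose $\tau$ maximizing $\pi_\tau p_\tau(w)$ and set $\hat\sigma(w)=\delta(\tau,w)$. Define $\hat\sigma$ arbitrarily on the other words. A start state $\sigma$ that leads to an error on $w$ contributes
$\pi_\sigma p_\sigma(w)\le\sqrt{\pi_\sigma\pi_\tau p_\sigma(w)p_\tau(w)}$.
The error probability is therefore at most
\[
 a_L\sum_{\sigma\ne\tau}\sqrt{\pi_\sigma\pi_\tau}\le K\exp(-K/2)\le K^{-20}.\qedhere
\]
\end{proof}

\begin{theorem}[Stability against arbitrary generators]\label{thm:stability}
Let $G$ be a $K$-regular generator of $P$, and let $N\ge K^{20}$. Every generator $G'=(\Sset',\pi',\delta',e')$, with output process $Q$, satisfies
\begin{equation}\label{eq:stability}
 \dist(G,G')\le K^9\Bigl(\|Q_N-P_N\|+\max\{0,\,H(\pi')-H(\pi)\}\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
Denote the expression in the large parentheses by $\eta$. Since $\dist\le2$, we may assume that $\eta\le2K^{-9}$. In particular, $H(\pi')\le\log K+1\le K$. Take $L$, $\xi$, and $\hat\sigma$ from Lemma~\ref{lem:decoder}. The derivative of $z\log(1/z)$ has absolute value at most $\log(2K)$ on $[1/(2K),1]$. Hence every $\nu\in[0,1]^\Sset$ with $\|\nu-\pi\|\le1/(2K)$ satisfies
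\begin{equation}\label{eq:entropy-lipschitz}
 \sum_{\sigma\in\Sset}\nu_\sigma\log(1/\nu_\sigma)\ge H(\pi)-\|\nu-\pi\|\log(2K).
\end{equation}
The first three steps find a copy of the graph of $G$ inside $G'$. The last two bound the remaining discrepancy by a multiple of $\eta$.

\emph{Matching predictions.}
Put $R=K+1$, and consider the times $\ell=L+jR$ with $0\le j<K^{18}$. They satisfy $\ell+R\le N$. We use the chain rule for mutual information, as in prediction from a short window \cite{SKLV}. Under $G'$,
\begin{align*}
 \sum_\ell I(S'_0;X_{\ell+1}^{\ell+R}\mid X_1^\ell)\le H(\pi')\le K.
\end{align*}
Fix a time $\ell$ whose term is at most $K^{-17}$. By unifilarity, the law of the future given $(S'_0,X_1^\ell)$ is $p'_{S'_\ell}$. The inequalities of Pinsker and Jensen give
\begin{align*}
 \EE\|p'_{S'_\ell}-Q(\cdot\mid X_1^\ell)\|_{[R]}\le\sqrt{2K^{-17}}.
\end{align*}
For $u\in\X^\ell$, let $\hat\sigma(u)$ be the value of the decoder on the last $L$ symbols of $u$, and put $\hat S=\hat\sigma(X_1^\ell)$. With sums over $u\in\X^\ell$ and $v\in\X^R$,
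\begin{align*}
 \EE\|Q(\cdot\mid X_1^\ell)-p_{\hat S}\|_{[R]}
 &=\sum_{u,v}|Q(uv)-Q(u)p_{\hat\sigma(u)}(v)|\\
 &\le2\eta+\sum_{u,v}|P(uv)-P(u)p_{\hat\sigma(u)}(v)|\le2\eta+2\xi.
\end{align*}
The last inequality follows by conditioning on the state of $G$ at time $\ell$. Set $\alpha=K^{-8}/10$. Since $\sqrt{2K^{-17}}+2\eta+2\xi\le\alpha$, we obtain
\begin{equation}\label{eq:prediction}
 \EE\|p'_{S'_\ell}-p_{\hat S}\|_{[R]}\le\alpha.
\end{equation}
Also, the law of $\hat S$ under $Q$ is within $\eta+2\xi\le\alpha$ of $\pi$.

\emph{State alignment.}
For $\tau\in\Sset'$, choose a state $\phi(\tau)\in\Sset$ whose morph is nearest to $p'_\tau$ in $\|\cdot\|_{[R]}$, and let $r(\tau)$ be that distance. By \eqref{eq:prediction}, $\sum_\tau\pi'_\tau r(\tau)\le\alpha$. If $\phi(S'_\ell)\ne\hat S$, regularity and the triangle inequality give $\|p'_{S'_\ell}-p_{\hat S}\|_{[R]}\ge1/K$. This event thus has probability at most $K\alpha$. The law $\nu$ of $\phi(S'_\ell)$ therefore satisfies $\|\nu-\pi\|\le3K\alpha$. By \eqref{eq:entropy-lipschitz},
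\begin{align*}
 H(S'_\ell\mid\phi(S'_\ell))=H(\pi')-H(\nu)\le\eta+3K\alpha\log(2K)\le K^2\alpha.
\end{align*}
Each set $\phi^{-1}(\sigma)$ is nonempty. Choose a state of largest mass in it and rename that state $\sigma$. From now on $\Sset\subseteq\Sset'$. Put $m=\pi'(\Sset'\setminus\Sset)$. The entropy of a distribution is at least one minus its largest atom. Applying this in each set $\phi^{-1}(\sigma)$ gives
\begin{align*}
 m\le K^2\alpha,\qquad\sum_{\sigma\in\Sset}|\pi'_\sigma-\pi_\sigma|\le m+3K\alpha\le2K^2\alpha.
\end{align*}
Consequently $\pi'_\sigma\ge1/(2K)$ and $r(\sigma)\le2K\alpha$ for $\sigma\in\Sset$. Since $\|e'_\sigma-e_\sigma\|\le r(\sigma)$, we also have
\begin{equation}\label{eq:emissions}
 \sum_{\sigma\in\Sset,\,x\in\X}|\pi'_\sigma e'_\sigma(x)-\pi_\sigma e_\sigma(x)|\le2K^2\alpha+\alpha\le3K^2\alpha.
\end{equation}

\emph{Transitions.}
Let $(\sigma,x)$ be admissible in $G$. By \eqref{eq:emissions}, its flow in $G'$ is at least $1/K-3K^2\alpha>m$. Its successor $\tau=\delta'(\sigma,x)$ must therefore lie in $\Sset$. Moreover,
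\begin{align*}
 e_\sigma(x)\|p'_\tau-p_{\delta(\sigma,x)}\|_{[K]}
 \le\sum_{v\in\X^K}|p'_\sigma(xv)-p_\sigma(xv)|+|e'_\sigma(x)-e_\sigma(x)|\le2r(\sigma).
\end{align*}
Hence $\|p_\tau-p_{\delta(\sigma,x)}\|_{[K]}\le r(\tau)+2Kr(\sigma)<2/K$, and regularity gives $\tau=\delta(\sigma,x)$. Thus the edge set $\Eset$ of $G$ is contained in that of $G'$. By \eqref{eq:emissions},
\begin{equation}\label{eq:coarse}
 D:=\|f-f'\|\le3K^2\alpha+m\le K^{-6}.
\end{equation}

\emph{A one-sided comparison.}
Let $\rho$ be the total flow of the edges of $G'$ that start in $\Sset$ and do not belong to $\Eset$. By unifilarity, they correspond to pairs that are inadmissible in $G$. By conservation, $\rho$ is also the total flow of the edges that end in $\Sset$ and do not belong to $\Eset$. Let $\kappa$ be the sum of $\max\{0,f'-f\}$ over $\Eset$. Both flows have mass one, so
\begin{equation}\label{eq:decomposition}
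 D=2(\kappa+\rho+m).
\end{equation}

Let $\PP$ and $\PP'$ be the laws of the first $L+1$ edges under $G$ and $G'$. We regard them as measures on a common path space, with coordinates $S_t$ and $X_t$. Let $F_j$ be the event that the first $j$ edges belong to $\Eset$. The probability of a path of at most $L+1$ edges is a product of at most $2L+1$ edge flows and inverse state masses. For a path in $\Eset$, each of these flows and masses has relative error at most $KD$ in $G'$. The logarithm of the ratio of its two probabilities is thus at most $6K^5D$ in absolute value. By \eqref{eq:coarse}, the ratio differs from one by at most
\begin{align*}
 \theta:=12K^5D\le0.012.
\end{align*}
In particular, the signed measure $\Delta=\PP'(\,\cdot\cap F_{L+1})-\PP$ satisfies $|\Delta|\le\theta\,\PP$.

For $U\subseteq\Sset\times\X$, define
\begin{align*}
 A_U=\{(S_L,X_{L+1})\in U\},\qquad\hat A_U=\{(\hat\sigma(X_1^L),X_{L+1})\in U\}.
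\end{align*}
The second event depends only on the output, so
\begin{align*}
 \Delta(\hat A_U)+\PP'(\hat A_U\setminus F_{L+1})=\PP'(\hat A_U)-\PP(\hat A_U)\le\eta.
\end{align*}
The two events differ on a set of $\PP$-probability at most $\xi$. Therefore
\begin{equation}\label{eq:one-sided}
 \Delta(A_U)+\PP'(\hat A_U\setminus F_{L+1})\le\zeta:=\eta+\theta\xi.
\end{equation}

First let $U$ consist of the pairs that are inadmissible in $G$. Then $\Delta(A_U)=0$. For $\sigma\in\Sset$,
\begin{align*}
 \PP'\bigl(F_L\cap\{\hat\sigma(X_1^L)=S_L=\sigma\}\bigr)\ge(1-\theta)(\pi_\sigma-\xi)\ge\pi'_\sigma/2.
\end{align*}
Multiply by $e'_\sigma(x)$ and sum over $(\sigma,x)\in U$. This gives $\PP'(\hat A_U\setminus F_{L+1})\ge\rho/2$, so $\rho\le2\zeta$.

Next let $U$ consist of the admissible pairs of $G$ whose edges satisfy $f'>f$. Then $\PP'(A_U)-\PP(A_U)=\kappa$. On $A_U\setminus F_{L+1}$, the last edge outside $\Eset$ is one of the first $L$ edges and ends in $\Sset$. By stationarity this event has $\PP'$-probability at most $L\rho$. Thus $\Delta(A_U)\ge\kappa-L\rho$, and \eqref{eq:one-sided} gives $\kappa\le\zeta+L\rho$.

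Substituting into \eqref{eq:decomposition}, we get
\begin{align*}
 D\le2m+(4L+6)\zeta\le2m+5K^4\eta+60K^{-11}D,
\end{align*}
and hence
\begin{equation}\label{eq:fine}
 D\le3m+6K^4\eta.
\end{equation}

\emph{Entropy of the additional states.}
Every state outside $\Sset$ has mass at most $m\le K^{-6}$. Together these states contribute at least $6m\log K$ to $H(\pi')$. Apply \eqref{eq:entropy-lipschitz} to the restriction of $\pi'$ to $\Sset$, and then use \eqref{eq:fine}:
\begin{align*}
 \eta\ge H(\pi')-H(\pi)&\ge6m\log K-D\log(2K)\\
 &\ge3m\log(K/2)-6K^4\eta\log(2K).
\end{align*}
Since $3\log(K/2)\ge\log(2K)\ge1$, it follows that $m\le7K^4\eta$. Now \eqref{eq:fine} gives $D\le27K^4\eta\le K^9\eta$.
\end{proof}

We can now state the characterization.

\begin{theorem}[Variational characterization of finite-state processes]\label{thm:main}
For a stationary process $P$ on a finite alphabet, the following are equivalent.
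\begin{enumerate}
 \item[(i)] $P$ has finitely many causal states.
 \item[(ii)] $P$ is a minimal extension of $P_N$ for some $N$.
 \item[(iii)] $P$ is the only minimal extension of $P_N$ for all sufficiently large $N$.
\end{enumerate}
If $G_P$ is $K$-regular, then (iii) holds for every $N\ge K^{20}$.
\end{theorem}

\begin{proof}
Clearly (iii) implies (ii), and (ii) implies (i) by Theorem~\ref{thm:finite}. Assume (i), let $G_P$ be $K$-regular, and let $N\ge K^{20}$. Suppose that $Q_N=P_N$ and $C_\mu(Q)\le C_\mu(P)$. Then $G_Q$ exists by Lemma~\ref{lem:canonical}, and $\dist(G_P,G_Q)=0$ by Theorem~\ref{thm:stability}. Lemma~\ref{lem:lipschitz} shows that all block laws agree, so $Q=P$.
\end{proof}

Thus $V(P_N)$ reaches its limit $C_\mu(P)$ at a finite horizon exactly for the finite-state processes. Unlike the horizons of \cite{Paz,W1}, this horizon cannot be bounded in terms of the state count and the structural radii.

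\begin{proposition}[A polynomial lower bound]\label{prop:lower}
For every integer $K\ge1000$, there is a binary Markov chain $P$ whose $\eps$-machine is $K$-regular and has two states, such that $V(P_N)<C_\mu(P)$ for all $N\le\sqrt K/2$. Each state is synchronized by one symbol, and one symbol separates the states.
\end{proposition}

\begin{proof}
Let each symbol repeat the previous one with probability $(1+1/K)/2$. The causal state is determined by the last symbol, and $C_\mu(P)=\log2$. Every edge has flow at least $1/8$, and the two emission laws are at $\ell^1$ distance $2/K$. For $w\in\{0,1\}^N$,
\begin{align*}
 P_N(w)\ge2^{-N}(1-1/K)^{N-1}\ge(1-N/K)\,2^{-N}.
\end{align*}
The uniform block law has an extension with one state. For $N\le\sqrt K/2$, Lemma~\ref{lem:repair} therefore gives
\[
 V(P_N)\le h(N/K)+\frac{N^2}{K}\log2\le h(0.016)+\frac{\log2}{4}<\log2.\qedhere
\]
\end{proof}

The stability inequality also shows that the selection rule is consistent when applied directly to data. Consistent estimators of unifilar structure or order are known \cite{WF,Deb}, and \cite{W2} gives a consistent estimator on each prescribed regular class. The rule below needs no penalty, tolerance, or prior bound on the machine.

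\begin{corollary}[Consistency of minimum-complexity inference]\label{cor:estimation}
Let $P$ be ergodic and finite-state. Let $N_T\to\infty$ be a deterministic sequence with $N_T=o(\log T)$. Let $b_T$ be the empirical law of the $T$ blocks of length $N_T$ in the sample $X_1^T$ read cyclically, and let $Q^T$ be any minimal extension of $b_T$. Then, almost surely as $T\to\infty$,
\begin{align*}
 \dist(G_P,G_{Q^T})+|C_\mu(Q^T)-C_\mu(P)|\le T^{-1/2+o(1)}.
\end{align*}
\end{corollary}

\begin{proof}
Write $N=N_T$, and let $G_P$ be $K$-regular. Cyclic reading makes $b_T$ a stationary block law. Fix $w\in\X^N$. As $t<T$ runs through one residue class modulo $N$, the variables $\one\{X_{t+1}^{t+N}=w\}-p_{S_t}(w)$ are martingale differences bounded by one. By Azuma's inequality, their sum exceeds $\sqrt T\log T$ in absolute value with probability at most $2\exp(-(\log T)^2/2)$. There are $Nq^N=T^{o(1)}$ such sums, so almost surely none exceeds this bound for large $T$.

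The empirical state frequencies are almost surely within $T^{-1/2+o(1)}$ of $\pi$, by the law of the iterated logarithm for finite irreducible chains. Cyclic reading affects at most $N$ blocks. Hence $\|b_T-P_N\|\le T^{-1/2+o(1)}$ almost surely.

Every positive coordinate of $P_N$ is at least $K^{-N}=T^{-o(1)}$. Thus $(1-s)P_N\le b_T$ for some positive $s\le T^{-1/2+o(1)}$. Lemma~\ref{lem:repair} gives $C_\mu(Q^T)\le C_\mu(P)+T^{-1/2+o(1)}$. Eventually $N\ge K^{20}$, and Theorem~\ref{thm:stability} bounds the distance. The lower bound on $C_\mu(Q^T)$ then follows from \eqref{eq:entropy-lipschitz}.
\end{proof}

\section{Ergodic competitors}\label{sec:ergodic}

The repair in Lemma~\ref{lem:repair} produces a mixture, whereas the setting of \cite{W1} is ergodic. We now show that the characterization does not depend on allowing mixtures. The tool is a weighted form of the familiar operation that joins two cycles in a de Bruijn graph. Fix $N$. An edge is \emph{marked by} $w\in\X^N$ if every path of $N$ edges that ends with it has label $w$.

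\begin{lemma}[Joining components]\label{lem:join}
Suppose that two edges in different components of a flow have equal flow and are marked by the same word. Exchanging their targets merges the two components into one. It preserves the state masses, the measure $B_N$, and all marks.
\end{lemma}

\begin{proof}
Equality of the two flows preserves conservation and the state masses. In either old component, every state reaches the source of the chosen edge, and is reached from its old target, without using that edge. The union is therefore strongly connected after the exchange.

Let $\mu_k(\tau,u)$ be the total weight of the paths with label $u\in\X^k$ that end at $\tau$. Then $\mu_0=\pi$ and
\begin{align*}
 \mu_{k+1}(\tau,ux)=\sum_{\sigma:\,\delta(\sigma,x)=\tau}\mu_k(\sigma,u)e_\sigma(x).
\end{align*}
For $k<N$, each of the two edges contributes its flow if $ux$ is a suffix of the common mark, and zero otherwise. By induction, the exchange leaves $\mu_k$ unchanged for $k\le N$. These functions and the emissions determine $B_N$ and the marks.
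\end{proof}

\begin{theorem}[Ergodic dichotomy]\label{thm:ergodic}
Let $P$ be stationary and ergodic.
\begin{enumerate}
 \item[(a)] If $P$ is finite-state, $G_P$ is $K$-regular, and $N\ge K^{20}$, then every ergodic $Q\ne P$ with $Q_N=P_N$ satisfies $C_\mu(Q)\ge C_\mu(P)+K^{-10}$.
 \item[(b)] If $P$ is not finite-state, then for every $N$ there is an ergodic $Q$ with $Q_N=P_N$ and $C_\mu(Q)<C_\mu(P)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part (a).}
Let $Q$ be ergodic, with $Q_N=P_N$ and $C_\mu(Q)<C_\mu(P)+K^{-10}$. Theorem~\ref{thm:stability} gives $\dist(G_P,G_Q)<1/K$. After relabeling, every edge of $G_P$ is therefore an edge of $G_Q$. Let $G_P$ have $n$ states, and let $I(w)$ be the set of endpoints of its paths labeled $w$.

Fix a pair $(\sigma,x)$ that is inadmissible in $G_P$. We construct $w$ with $\sigma\in I(w)$ and $P(wx)=0$, starting from the empty word. While $P(wx)>0$, replace $w$ by $wxz$, where $|z|<n$ and $z$ leads from a state of $I(wx)$ to $\sigma$. Since $\sigma$ does not admit $x$, we have $|I(wxz)|\le|I(wx)|<|I(w)|$. The procedure stops after at most $n-1$ rounds, with $|wx|\le n^2\le N$.

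It follows that $Q(wx)=0$. The word $w$ labels a path of $G_Q$ ending at $\sigma$, so $(\sigma,x)$ is inadmissible in $G_Q$ too. The states of $G_P$ thus form a closed set in the strongly connected generator $G_Q$. Hence $G_Q$ has $n$ states. Since $N\ge2n-1$, Paz's theorem gives $Q=P$.

\emph{Part (b): reduction.}
The graph $\Gamma=\Gamma(P_N)$ is strongly connected by ergodicity. If $C_\mu(P)=\infty$, take the Markov extension. Otherwise $G_P$ is infinite and strongly connected. Some vertex $v$ of $\Gamma$ has two outgoing edges, because $P$ would otherwise be periodic and hence finite-state.

Take $g$ from Lemma~\ref{lem:descent} and $c$ from \eqref{eq:domination}, with $b=P_N$. Fix a small $t>0$ such that, with $s=ct^2$,
\begin{equation}\label{eq:budget}
 H(\pi^t)+h(s)+s\log(4q^N)<C_\mu(P).
\end{equation}
By \eqref{eq:domination}, $r=P_N-(1-s)B_N(f+tg)$ is a flow of mass $s$ that is positive on every edge of $\Gamma$.

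\emph{A rare marked edge.}
The generator with flow $f+tg$ has edges of arbitrarily small flow. Choose a path $y_1\cdots y_N$ whose first edge has flow $a$. Adjoin to the state the largest $j\in\{0,\ldots,N-1\}$ such that the last $j$ edges were $y_1\cdots y_j$. The enlarged state is updated deterministically by the next symbol. It is a function of finitely many steps of an ergodic chain, so the enlarged generator is strongly connected. Its output is unchanged.

The event $j>0$ has probability at most $Na$, so the added entropy tends to zero with $a$. The copy of $y_N$ that starts from $j=N-1$ is marked by the label $w$ of the chosen path. Scale this generator to mass $1-s$. The marked edge then has a flow $\kappa_0\in(0,a]$.

\emph{A connected repair.}
Let $c_1$ be a simple cycle of $\Gamma$ that starts with one outgoing edge of $v$. Let $c_2$ be a closed walk of length at most $2q^{N-1}$ that starts with another outgoing edge of $v$ and traverses the edge $w$. Write $\chi_1,\chi_2$ for their edge counts. If $a$ is small enough, $r'=r-\kappa_0\chi_2$ is positive on $\Gamma$. Let $\kappa_1$ be half the minimum of $r'$ on $c_1$.

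We add two components. The first is $\Gamma$ with the positive flow $r'-\kappa_1\chi_1$. The second consists of two cycles on new states that copy $c_1$ and $c_2$ step by step, share only their initial state, and carry flows $\kappa_1$ and $\kappa_0$. It is unifilar because the two first labels differ. Every added edge is marked by the edge of $\Gamma$ that it copies. The added components therefore contribute exactly $r$ to $B_N$. They have mass $s$ and at most $4q^N$ states.

At an edge where $r'$ attains its minimum on $c_1$, the edge in $\Gamma$ and its copy on the first cycle both carry $\kappa_1$. Join the two added components there by Lemma~\ref{lem:join}. Then join a copy of $w$ on the second cycle to the rare marked edge. Both carry $\kappa_0$. The result is a strongly connected generator with block law $P_N$. By \eqref{eq:budget}, its state entropy is below $C_\mu(P)$ when $a$ is small. Lemma~\ref{lem:canonical} completes the proof.
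\end{proof}

\section{Discussion and future research}\label{sec:discussion}

The usual minimality theorem says that an $\eps$-machine has the least state entropy among the unifilar generators of its entire process law. For a finite machine, Theorem~\ref{thm:main} extends this to all generators that reproduce one sufficiently long block law. It also shows that no infinite machine has this property. Finiteness of the state set need not be assumed when a model is selected by statistical complexity, since it follows from the selection rule.

\paragraph{The optimal horizon.}
The worst-case horizon for $K$-regular machines lies between $\sqrt K/2$ and $K^{20}$. We have not optimized the upper exponent. It would be useful to separate the effects of rare edges and of weak predictive separation, and to find the exact horizon for standard examples.

\paragraph{Size and computation of minimal extensions.}
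Theorem~\ref{thm:finite} gives no explicit bound on the number of states, because the constant $\Lambda$ in Lemma~\ref{lem:descent} depends on the generator. We do not know whether a bound in terms of $q$ and $N$ exists. Such a bound would reduce the minimization to finitely many graphs. For an arbitrary block law, we do not assert that minimal extensions are unique or ergodic.

\paragraph{Infinite predictive state spaces.}
For a process that is not finite-state, $V(P_N)$ tends to $C_\mu(P)$ and stays strictly below it. When $C_\mu(P)=\infty$, the growth of this sequence measures the memory needed to reproduce the process exactly at horizon $N$. Its dependence on the geometry of the predictive states is not addressed here.

\end{document}
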